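# Detection threshold for the latent dimension of an Ornstein-Uhlenbeck process generating a stochastic graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$ vertices of a graph move as independent standard stationary Ornstein-Uhlenbeck processes in $\mathbb R^d$. Two vertices are linked when their scalar product is non-negative, so the edge density is $1/2$. The graph is observed with step $\Delta\le 1/2$ up to time $T\ge1$. We determine when, as $d\to\infty$, it can be distinguished from its limit with independent edges. Set $d_*=N^3T\min(\log(1/\Delta),N^3T)$. A consistent test exists if and only if $d/d_*\to0$, and all tests are asymptotically powerless if and only if $d/d_*\to\infty$. Thus continuous observation for one unit of time moves the threshold from $N^3$, its known value for one snapshot, to $N^6$. The lower bound comes from a dimension-free entropy inequality for the signs of an Itô process. It is attained by a statistic of joint crossings.

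**Keywords:** stochastic graph process, random geometric graph, binary observations, high-frequency data, information lower bound.

**MSC 2020:** 62M02; 05C80; 60J60.

## 1 Introduction

### 1.1 Statement of the problem

Take independent stationary Ornstein-Uhlenbeck processes $X^1,\dots,X^N$ in $\mathbb R^d$ and the graph that they generate:

$$dX^i_t=-\tfrac12X^i_t\,dt+dW^i_t,\qquad Y^{ij}_t=\mathbb 1_{\langle X^i_t,X^j_t\rangle\ge0}.\tag{1.1}$$

For fixed $N$ and $d\to\infty$, the central limit theorem shows that the finite-dimensional distributions of $Y$ converge to those of

$$Y^{ij}_t=\mathbb 1_{Z^{ij}_t\ge0},\qquad dZ^{ij}_t=-Z^{ij}_t\,dt+\sqrt2\,dB^{ij}_t,\tag{1.2}$$

where the $Z^{ij}$, $i<j$, are independent and stationary. We call (1.2) the case $d=\infty$.

Both graphs are instances of the model $Y^{ij}_t=\mathbb 1_{X_t\in S^{ij}}$ of Gobet and Matulewicz [GM17]. These authors observe $Y$ at times $(k\Delta)_{0\le k\le n}$ and infer the parameters of the hidden process from occupation times and numbers of crossings. The error of their first statistic is of order $T^{-1/2}$, where $T=n\Delta$. Their simulations indicate the same order for the second, however small $\Delta$ is.

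We ask how much more an arbitrary statistic can extract from a high observation frequency. We answer this, up to constants, in the example (1.1), where the unknown parameter is the dimension $d$.

### 1.2 Applications in network modeling

The motivation in [GM17] is a regulator who sees the links between banks but not the variables that drive them. Before fitting such a model, one has to decide whether the links are driven by attributes of the vertices, as in (1.1), or have separate dynamics, as in (1.2). Our result gives the number of attributes beyond which the data cannot decide between these two models.

### 1.3 Summary of results

Let $P_d$ be the law of the observations. We allow $\Delta=0$, which means that $Y_t$ is observed for all $t\in[0,T]$. Set

$$L=\lfloor\log_2(1/\Delta)\rfloor,\qquad d_*=N^3T\min(L,N^3T),\qquad \Lambda=\frac{N^3T\min(L,\sqrt d)}{d},$$

with $L=\infty$ if $\Delta=0$. Note that $\Lambda\to0$ if and only if $d/d_*\to\infty$, and $\Lambda\to\infty$ if and only if $d/d_*\to0$. For $N\ge3$, $T\ge1$, $\Delta\le1/2$ and $d\to\infty$, we prove the following.

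- A lower bound for all statistics (Theorem 2.2):
  - the total variation distance satisfies $\mathrm{TV}(P_d,P_\infty)\le C\sqrt\Lambda$;
  - if $\Lambda$ stays bounded, then $P_d$ is contiguous to $P_\infty$.
- A matching upper bound, given by a "joint crossings" statistic (Theorem 3.1). Together they give (Theorem 3.2)
$$\mathrm{TV}(P_d,P_\infty)\to1\iff d/d_*\to0,\qquad \mathrm{TV}(P_d,P_\infty)\to0\iff d/d_*\to\infty.$$
- An estimator of $d$ with vanishing relative error, provided $d\le\bar d$ for a known $\bar d=o(d_*)$ (Corollary 3.1).

| Observation | Order of the critical dimension |
|---|---|
| One snapshot [BDER16] | $N^3$ |
| Fixed step $\Delta$ | $N^3T$ |
| $L\le N^3T$ | $N^3T\log(1/\Delta)$ |
| $L\ge N^3T$, including continuous time | $N^6T^2$ |

So high frequency improves on a fixed step by exactly the factor $\min(L,N^3T)$. The gain is logarithmic for polynomially small steps, and the last regime requires exponentially small ones.

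Here is a heuristic for the exponent 6. The noises driving the edges $ij$ and $ik$ have a correlation of order $d^{-1/2}$. It shows in the graph when both edges are about to switch, and each dyadic scale of such an approach gives a bounded number of samples of it. Planar Brownian motion comes within $e^{-M}$ of a point in unit time with probability of order $1/M$. Among $N^3$ pairs of adjacent edges, one therefore reaches depth $M\approx N^3$. The logarithm of its distance moves like a random walk, so it makes $M^2\approx N^6$ changes of scale. This measures a correlation with precision $N^{-3}$.

### 1.4 Related work

Inference from crossings of a discretized diffusion goes back to Florens-Zmirou [Flo91]. The graph setting is due to [GM17], where the number of vertices and the latent dimension are fixed.

A snapshot of (1.1) is the high-dimensional random geometric graph of [DGLU11]. Bubeck, Ding, Eldan and Rácz [BDER16] proved that it can be told from the Erdős–Rényi graph when $d\ll N^3$, by counting signed triangles, and cannot when $d\gg N^3$. For the dependence on the edge density, see [LMSY22] and the recent papers [DMS+26, HMS26]. All these results concern one graph. Geometric graphs with Brownian vertices have been studied in fixed dimension, for instance in [PSSS13]. We know of no earlier detection threshold for a moving high-dimensional graph.

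The lower bound of [BDER16] compares a Wishart matrix with a Gaussian matrix before thresholding; see also [JL15, RR19]. That route fails in continuous time. The paths of $d^{-1/2}\langle X^i,X^j\rangle$ and $Z^{ij}$ have different quadratic variations, so their laws are singular for every $d$. Our proof has to use the information lost in thresholding.

We borrow several tools. Forcing a coupling by a drift and paying for it in entropy is a known method [ATW06, Leh13, EMZ20]. Here we force only the signs to agree. Lemma A.1 is the known comparison between the Bures distance and the Bures $\chi^2$-divergence [BOW17, Section 3.1.2]. Lemma C.3 uses the forward-backward decomposition of [FPS95]. The closest works remain [GM17] and [BDER16], and our statistic combines the crossings of the first with the signed triangles of the second.

**Organisation of the paper.** Section 2 proves the lower bound. Section 3 studies the joint crossings statistic and derives the threshold. Each ends with its consequence for estimating $d$. The coupling and the moment estimates are proved in Appendices A–C.

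### 1.5 Notations and assumptions

#### 1.5.1 Notations

The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm and $\mathrm{KL}$ for relative entropy. We set

$$\sigma^{ij}_t=2Y^{ij}_t-1,\qquad \xi^i_t=X^i_t/|X^i_t|.$$

For an interval $I=[s,t]$, write $f(I)=f_t-f_s$. For a function $F_{st}$ of two times, $F(I,t)$ and $F(s,I')$ are its increments in one variable, and $F(I,I')$ is its increment in both.

#### 1.5.2 Restatement of the model and standing assumptions

The processes $X^i$ are indexed by $t\in\mathbb R$. They are reversible, with marginal law $\mathcal N(0,\mathrm{Id})$. For $\Delta=0$, the law $P_d$ is taken on the product $\sigma$-field. Throughout, we assume:

**(H)** $N\ge3$, $T\ge1$, $0\le\Delta\le1/2$ with $T=n\Delta$ if $\Delta>0$, and $d\ge d_0$, where $d_0$ is a large universal constant.

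In limit statements, all of $N,T,\Delta,d$ may vary. We use the standard facts below. Only finitely many exponents $p$ occur, so the constants are universal.

- **(F1)** $\|1-\sqrt d/|X^i_t|\|_p\lesssim d^{-1/2}$.
- **(F2)** The scalar product $\omega$ of two independent uniform unit vectors has density proportional to $(1-x^2)^{(d-3)/2}$. This density is at most $C\sqrt d$. Moreover $\|(1-\omega^2)^{-1}\|_p\lesssim1$ and $\mathbb E|\omega|=\sqrt{2/(\pi d)}+O(1/d)$.
- **(F3)** If $y,z$ are independent and the law of $z$ is rotation invariant, then $\|\langle y,z\rangle\|_p\lesssim d^{-1/2}\|y\|_p\|z\|_p$.
- **(F4)** For $s\le t$, square-integrable functionals of $(X_u)_{u\le s}$ and of $(X_u)_{u\ge t}$ have correlation at most $e^{-(t-s)/2}$ in absolute value. This is Gebelein's inequality, as in the isotropic case of [GM17, Appendix B.3].

## 2 Information lower bound

### 2.1 Preliminary tools

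Consider an $\mathbb R^m$-valued Itô process, indexed by $t\in\mathbb R$ and driven by a multidimensional Brownian motion $W$:

$$dQ^e_t=(-Q^e_t+b^e_t)\,dt+\sqrt2\,\langle v^e_t,dW_t\rangle,\qquad |v^e_t|=1,\quad 1\le e\le m.\tag{2.1}$$

Assume that $(Q,b,v)$ is stationary, that $Q_0$ and $b_0$ are square-integrable, and that $\mathbb P(Q^e_0=0)=0$ for all $e$. Define

$$K^{ef}=\langle v^e,v^f\rangle,\qquad R^{ef}=\sqrt{(Q^e)^2+(Q^f)^2},\qquad \mathcal E=\mathbb E\Big[|b_0|^2+\sum_{e\ne f}(K^{ef}_0)^2\Big].$$

Let $Z$ consist of $m$ independent stationary processes as in (1.2). The next theorem compares the signs of $Q$ and $Z$. Its constant does not depend on $m$, and it does not require $K$ to be small.

**Theorem 2.1** (Coupling of signs). *Let $\mathcal T\subset[0,T]$ be a finite set containing $0$, and let $\delta(t)=\operatorname{dist}(t,\mathcal T)$. Let $a\ge1$ and let $\zeta\ge-a$ be a stopping time. Set*

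$$\mathcal I=(T+a)\,\mathcal E+\mathbb E\int_{-a}^{T\wedge\zeta}\sum_{e\ne f}\frac{(K^{ef}_t)^2}{(R^{ef}_t)^2+\delta(t)}\,dt.$$

*For every $\gamma>0$ there is a process $\tilde Z$ on $[0,T]$, defined on an extension of the probability space, such that*

$$\mathrm{KL}\big(\mathrm{Law}(\tilde Z)\,\big|\,\mathrm{Law}(Z)\big)\le C\mathcal I+\gamma,$$

$$\mathbb P\big(\exists e,\ \exists t\in\mathcal T:\ \operatorname{sgn}\tilde Z^e_t\ne\operatorname{sgn}Q^e_t\big)\le C\mathcal E/a+\mathbb P(\zeta<T)+\gamma.$$

The proof is in Appendix A. To apply the theorem to (1.1), we need coordinates with exactly the volatility required in (2.1). For an edge $e=ij$, take

$$Q^e=\frac{|X^i+X^j|-|X^i-X^j|}{\sqrt2}.\tag{2.2}$$

Its sign is that of $\langle X^i,X^j\rangle$. The following lemma is proved in Appendix B.

**Lemma 2.1.** *The process (2.2) satisfies the above assumptions, and $K^{ef}=0$ for disjoint edges. For adjacent edges $e\neq f$ and all $s>0$,*

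$$\mathbb E\big[(b^e_0)^2+(K^{ef}_0)^2\big]\lesssim\frac1d,\qquad \mathbb E\Big[\frac{(K^{ef}_0)^2}{(R^{ef}_0)^2+s}\Big]\lesssim\frac{\log(2+1/s)}d.\tag{2.3}$$

*Moreover, for all $M\ge1$,*

$$\mathbb P\big(R^{ef}_t\le e^{-M}\text{ for some adjacent }e\ne f\text{ and some }t\in[0,1]\big)\lesssim\frac{N^3}M+\frac Nd.\tag{2.4}$$

### 2.2 Total variation bound and contiguity

**Theorem 2.2.** *Under (H), $\mathrm{TV}(P_d,P_\infty)\le C\sqrt\Lambda$. Along any sequence with $d\to\infty$ and $\Lambda$ bounded, $P_d$ is contiguous to $P_\infty$: for any sequence of events $A$, $P_\infty(A)\to0$ implies $P_d(A)\to0$.*

*Proof.* Fix $a,\kappa\ge1$. There are at most $N^3$ ordered pairs of adjacent edges, so (2.3) gives $\mathcal E\lesssim N^3/d\le\Lambda$. We apply Theorem 2.1 in two cases.

*Case $L\le\sqrt d$.* Let $\mathcal T$ be the observation grid and take $\zeta=\infty$. We have

$$\int_{-a}^T\log(2+1/\delta(t))\,dt\lesssim a+TL.$$

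Hence (2.3) gives $\mathcal I\lesssim a\Lambda$.

*Case $L>\sqrt d$.* Here $\Lambda=N^3T/\sqrt d$. Let $\mathcal T$ be any finite set of observation times containing $0$. Take $M=\kappa\sqrt d$, and let $\zeta$ be the first time $t\ge-a$ at which $R^{ef}_t\le e^{-M}$ for some adjacent pair. Before $\zeta$, every such pair satisfies $2(R^{ef})^2\ge(R^{ef})^2+e^{-2M}$. By (2.3) and (2.4),

$$\mathcal I\lesssim\frac{(T+a)N^3M}d\lesssim a\kappa\Lambda,\qquad \mathbb P(\zeta<T)\lesssim(T+a)\Big(\frac{N^3}M+\frac Nd\Big)\lesssim\frac{a\Lambda}\kappa+\frac{a\Lambda}{\sqrt d}.$$

In both cases, up to the arbitrarily small $\gamma$, the entropy and the probability of a sign mismatch are bounded respectively by

$$H=Ca\kappa\Lambda,\qquad \varepsilon=C\Lambda\Big(\frac1a+\frac a\kappa+\frac a{\sqrt d}\Big).$$

Any two laws satisfy $\nu(A)\log(1/\nu'(A))\le\mathrm{KL}(\nu|\nu')+\log2$. This and Pinsker's inequality give, for every event $A$ that depends on the observations in $\mathcal T$,

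$$|P_d(A)-P_\infty(A)|\le\varepsilon+\sqrt{H/2},\qquad P_d(A)\le\varepsilon+\frac{H+\log2}{\log(1/P_\infty(A))}.\tag{2.5}$$

When $\Delta=0$, these bounds extend to all events, by approximation with cylinder events under $P_d+P_\infty$.

With $a=\kappa=1$, the first bound gives $\mathrm{TV}\lesssim\Lambda+\sqrt\Lambda$. Since $\mathrm{TV}\le1$, the first claim follows.

If $\Lambda$ is bounded, we can make $\limsup\varepsilon$ arbitrarily small by choosing $a$ large and then $\kappa$ large. For such a choice $H$ stays bounded, so the second bound gives contiguity. $\square$

### 2.3 Application to parameter inference

**Corollary 2.1.** *If $\bar d/d_*\to\infty$, no estimator $\hat d$ satisfies $\hat d/d\to1$ in probability uniformly over $\bar d/2\le d\le\bar d$.*

*Proof.* Such an estimator would consistently distinguish $d=\lceil\bar d/2\rceil$ from $d=\lfloor\bar d\rfloor$. By Theorem 2.2, both laws are at total variation distance $o(1)$ from $P_\infty$. $\square$

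## 3 Joint crossings statistic

We look for time intervals over which two adjacent edges $ij$ and $ik$ both change. We record whether they change in the same direction, and weight the answer by the sign of the third edge $jk$. The counts are then pooled over many time scales.

Let $\theta=2^L\Delta\in(1/2,1]$, with $\theta=1$ if $\Delta=0$. Let $\mathcal D_l$ be the partition of $[0,\theta]$ into $2^l$ equal intervals. Fix an integer $1\le J\le L$ and set $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_J$. All endpoints of these intervals are observation times.

**Definition 3.1.** *For distinct vertices $i,j,k$, let*

$$G_{ijk}=\sigma^{jk}_0\sum_{I\in\mathcal D}\sigma^{ij}(I)\,\sigma^{ik}(I).$$

*Let $G^{(r)}_{ijk}$ be the same functional shifted in time by $r\theta$. The joint crossings statistic is*

$$\mathcal C_J=\frac1{J\lfloor T/\theta\rfloor N(N-1)(N-2)}\sum_{r=0}^{\lfloor T/\theta\rfloor-1}\ \sum_{i,j,k\text{ distinct}}G^{(r)}_{ijk}.$$

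### 3.1 $L^2$ estimates

**Theorem 3.1.** *Assume (H), with $d=\infty$ allowed, and set $\mu=(2/\pi)^{3/2}(1-e^{-\theta})$. Then*

$$\Big|\mathbb E[\mathcal C_J]-\frac\mu{\sqrt d}\Big|\lesssim\frac1d,\qquad \operatorname{Var}(\mathcal C_J)\lesssim\frac1T\Big(\frac1{N^3J}+\frac J{N^3d}+\frac1{Nd}\Big).$$

*Proof.* The statistic depends on finitely many signs, so the case $d=\infty$ follows by letting $d\to\infty$. Assume $d<\infty$. For vertices $j,k$, possibly equal, define

$$c^{jk}_{st}=e^{-|t-s|/2}\langle\xi^j_s,\xi^k_t\rangle,\qquad\Gamma^{jk}_{st}=\arcsin c^{jk}_{st}.$$

Let $i\notin\{j,k\}$. Given the paths $X^j,X^k$, the variables $\langle X^i_s,\xi^j_s\rangle$ and $\langle X^i_t,\xi^k_t\rangle$ are jointly Gaussian and standard, with correlation $c^{jk}_{st}$. The arcsine formula for Gaussian signs gives

$$\mathbb E\big[\sigma^{ij}_s\sigma^{ik}_t\,\big|\,X^j,X^k\big]=\tfrac2\pi\Gamma^{jk}_{st}.\tag{3.1}$$

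*Expectation.* By (3.1),

$$\mathbb E[G_{ijk}\mid X^j,X^k]=\tfrac2\pi\,\sigma^{jk}_0\sum_{I\in\mathcal D}\Gamma^{jk}(I,I).\tag{3.2}$$

By Lemma C.1, each level $\mathcal D_l$ contributes $\mu/\sqrt d+O(1/d)$ to the expectation of (3.2). This proves the first claim.

*Conditional expectations given two vertices.* Lemma C.1 also bounds the $L^2$ norm of (3.2) by $CJ/\sqrt d$. Integrating out $X^k$ instead, we get

$$\mathbb E[G_{ijk}\mid X^i,X^j]=\tfrac2\pi\sum_{I\in\mathcal D}\sigma^{ij}(I)\,\Gamma^{ji}(0,I).$$

By Lemma C.3, this too has $L^2$ norm at most $CJ/\sqrt d$. Conditioning on $X^i,X^k$ is symmetric. By Jensen's inequality, the same bound holds when conditioning on one vertex.

*Second moment.* Given $X^i$, the processes $\sigma^{ij}$ and $\sigma^{ik}$ are independent and identically distributed. Since $(\sigma^{jk}_0)^2=1$, (3.1) and Lemma C.2 give

$$\mathbb E[G_{ijk}^2]=\frac4{\pi^2}\sum_{I,I'\in\mathcal D}\|\Gamma^{ii}(I,I')\|_2^2\lesssim J+\frac{J^3}d.$$

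*Summation.* The covariance of two terms $G_{ijk}$ and $G_{i'j'k'}$ equals the covariance of their conditional expectations given the paths of their common vertices. It is zero if there is no common vertex. There are $O(N^5)$ pairs of triples with one or two common vertices, and $O(N^3)$ with three. Therefore

$$\operatorname{Var}\Big(\sum_{i,j,k}G_{ijk}\Big)\lesssim\frac{N^5J^2}d+N^3\Big(J+\frac{J^3}d\Big).$$

By (F4), summing over the time shifts multiplies this bound by at most $CT$. Dividing by the square of the normalization concludes the proof. $\square$

### 3.2 The detection threshold

**Theorem 3.2.** *Along any sequence satisfying (H) with $d\to\infty$,*

$$\mathrm{TV}(P_d,P_\infty)\to1\iff d/d_*\to0,\qquad \mathrm{TV}(P_d,P_\infty)\to0\iff d/d_*\to\infty.$$

*In the first case, take $J=\min(L,\lfloor\sqrt d\rfloor)$. The test that rejects $P_\infty$ when $\mathcal C_J>\mu/(2\sqrt d)$ has both error probabilities tending to zero.*

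*Proof.* With this choice of $J$ we have $J^2\le d$. Theorem 3.1 then gives, under both $P_d$ and $P_\infty$,

$$\operatorname{Var}(\mathcal C_J)\lesssim\frac1d\Big(\frac1\Lambda+\frac1{NT}\Big).\tag{3.3}$$

If $\Lambda\to\infty$, then $NT\to\infty$ because $N^3T\ge\Lambda$. Chebyshev's inequality shows that the test is consistent, so $\mathrm{TV}\to1$. If $\Lambda$ is bounded along a subsequence, contiguity (Theorem 2.2) rules out $\mathrm{TV}\to1$.

If $\Lambda\to0$, Theorem 2.2 gives $\mathrm{TV}\to0$. For the converse, the Cauchy–Schwarz inequality with respect to $|P_d-P_\infty|$ gives

$$\big(\mathbb E_d[\mathcal C_J]-\mathbb E_\infty[\mathcal C_J]\big)^2\le2\,\mathrm{TV}(P_d,P_\infty)\,\big(\mathbb E_d[\mathcal C_J^2]+\mathbb E_\infty[\mathcal C_J^2]\big).$$

With Theorem 3.1 and (3.3), this yields $\mathrm{TV}(P_d,P_\infty)\ge c\min(\Lambda,1)$. $\square$

**Remark 3.1.** The natural occupation time statistic for this problem is the average of the signed triangles $\sigma^{ij}_t\sigma^{jk}_t\sigma^{ik}_t$ over triples and observation times. By (3.1), its mean under $P_d$ is of order $d^{-1/2}$. Under $P_\infty$, distinct triangles are centered and uncorrelated, and each has autocovariance $(\frac2\pi\arcsin e^{-|t|})^3$. The variance is therefore of order $1/(N^3T)$ for every $\Delta$. The signal of this statistic falls below its noise at $d\approx N^3T$.

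### 3.3 Application to parameter inference

**Corollary 3.1.** *Let $\underline d\le\bar d$ satisfy $\underline d\to\infty$ and $\bar d/d_*\to0$. Take $J=\min(L,\lfloor\sqrt{\bar d}\rfloor)$ and $\hat d=(\mu/\mathcal C_J)^2$. Then $\hat d/d\to1$ in probability, uniformly over $\underline d\le d\le\bar d$.*

*Proof.* Let $\bar\Lambda$ be the value of $\Lambda$ at $\bar d$, so that $\bar\Lambda\to\infty$. By Theorem 3.1,

$$\mathbb E\big[(\sqrt d\,\mathcal C_J-\mu)^2\big]\lesssim\frac1{\underline d}+\frac1{\bar\Lambda}+\frac1{NT}\to0.\qquad\square$$

By Corollary 2.1, the order $d_*$ cannot be improved.

## A Proof of the coupling theorem

### A.1 Weighted orthonormalization

**Lemma A.1.** *Let $v^1,\dots,v^m$ be unit vectors of $\mathbb R^q$, with $q\ge m$, and let $w_1,\dots,w_m>0$. There is an orthonormal family $o^1,\dots,o^m$, depending measurably on $(v,w)$, such that*

$$\sum_ew_e|v^e-o^e|^2\le\sum_{e\ne f}\frac{2w_ew_f}{w_e+w_f}\langle v^e,v^f\rangle^2.$$

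*Proof.* The orthonormal families form a compact set. The minimum of the left side over this set is therefore continuous in $(v,w)$, and a minimizer can be chosen measurably. So it suffices to treat linearly independent $v^e$.

Let $D=\operatorname{diag}(w)$, let $V$ be the matrix with rows $\sqrt{w_e}\,v^e$, and let $G=VV^*$. The positive definite matrix

$$S=D^{-1/2}(D^{1/2}GD^{1/2})^{1/2}D^{-1/2}$$

satisfies $SDS=G$. Hence $O=S^{-1}V$ satisfies $OO^*=D$, and its rows are $\sqrt{w_e}\,o^e$ for an orthonormal family $(o^e)$. For this family, the left side equals $\alpha=\operatorname{tr}(D(S-\mathrm{Id})^2)$.

The symmetric matrix $H=(S-\mathrm{Id})(S+\mathrm{Id})^{-1}$ commutes with $S$ and satisfies $H^2\preceq(S-\mathrm{Id})^2$. Thus $\operatorname{tr}((G-D)H)=\alpha$ and $\operatorname{tr}(DH^2)\le\alpha$. By Cauchy–Schwarz,

$$\alpha^2\le\Big(\sum_{e,f}\frac{2(G-D)_{ef}^2}{w_e+w_f}\Big)\Big(\sum_{e,f}\frac{w_e+w_f}2H_{ef}^2\Big).$$

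The first factor is the right side of the lemma. The second equals $\operatorname{tr}(DH^2)\le\alpha$. $\square$

### A.2 Proof of Theorem 2.1

Add coordinates to $W$ if necessary, so that it has at least $m$ of them. Take $t_0>a$. Start $\tilde Z$ at time $-t_0$ from an independent standard Gaussian vector, and let

$$d\tilde Z^e_t=(-\tilde Z^e_t+u^e_t)\,dt+\sqrt2\,\langle o^e_t,dW_t\rangle.$$

The adapted orthonormal family $(o^e_t)$ and the adapted drift $u$ are chosen below. By Lévy's theorem, the processes $\int\langle o^e,dW\rangle$ form a standard Brownian motion.

A Brownian motion with an added adapted drift $\int\beta_t\,dt$ has relative entropy at most $\frac12\mathbb E\int|\beta_t|^2dt$ with respect to Wiener measure [Leh13, Proposition 1]. Applying this conditionally on the starting point gives

$$\mathrm{KL}\big(\mathrm{Law}(\tilde Z)\,|\,\mathrm{Law}(Z)\big)\le\tfrac14\,\mathbb E\int_{-t_0}^T|u_t|^2dt.\tag{A.1}$$

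The difference $D=\tilde Z-Q$ satisfies

$$dD^e=(-D^e+u^e-b^e)\,dt+\sqrt2\,\langle o^e-v^e,dW\rangle.$$

*Step 1: bringing the processes close.* On $[-t_0,-a]$, take $u=0$ and use Lemma A.1 with all weights equal to 1. Itô's formula gives $\frac d{dt}\mathbb E|D_t|^2\le-\mathbb E|D_t|^2+2\mathcal E$. Hence

$$\mathbb E|D_{-a}|^2\le2\mathcal E+e^{a-t_0}\big(m+\mathbb E|Q_0|^2\big).\tag{A.2}$$

Let $\Omega_0=\{|D_{-a}|^2\le a/16\}$. Set $\zeta'=\zeta\wedge T$ on $\Omega_0$, and $\zeta'=-a$ otherwise.

*Step 2: a drift that preserves signs.* Fix $\eta>0$. For $t\ge-a$, set

$$g^e=\big((Q^e)^2+\delta(t)+\eta\big)^{-1/2},\qquad U^e=2g^eD^e.$$

Choose $(o^e)$ by Lemma A.1 with weights $(g^e)^2$. Writing $\epsilon^e=|o^e-v^e|\le2$, we have

$$\sum_e(g^e\epsilon^e)^2\le\sum_{e\ne f}\frac{2(K^{ef})^2}{(R^{ef})^2+\delta(t)}.\tag{A.3}$$

Let $\varphi(x)=-\log(1-x^2)$ on $(-1,1)$. Direct computation gives

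$$x\varphi'\ge0,\qquad|x|\le|\varphi'|,\qquad x^2\varphi''\le\varphi'^2,\qquad\varphi''\le2+2\varphi'^2.\tag{A.4}$$

On $(-a,\zeta']$, take $u^e=-\lambda g^e\varphi'(U^e)$, where $\lambda$ is a universal constant fixed below. After $\zeta'$, take $u=0$.

On $\Omega_0$ we have $|U^e_{-a}|\le1/2$, because $\delta(-a)=a$. The family $(o^e)$ does not depend on $\tilde Z$, and the drift is locally Lipschitz in $D$. So the equation has a solution until $\max_e|U^e|$ reaches 1.

*Step 3: the barrier is never reached.* Drop the index $e$. We have $\partial_Qg=-Qg^3$, $|\partial^2_Qg|\le2g^3$, $|\partial_tg|\le g^3/2$ and $|Q|g\le1$. While $|U|<1$, Itô's formula gives

$$dU=\big[-2\lambda g^2\varphi'(U)-(1-Q^2g^2)U+\rho\big]dt+\sqrt2\,\big\langle2g(o-v)-UQg^2v,\,dW\big\rangle,$$

where $|\rho|\le3g|b|+3g^2|U|+4g^2\epsilon$. The bracket of $U$ grows at rate at most $16g^2\epsilon^2+4g^2U^2$.

In the drift of $\varphi(U)$, the term $-(1-Q^2g^2)U\varphi'(U)$ is non-positive. So this drift is at most

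$$-2\lambda g^2\varphi'^2+|\varphi'|\big(3g|b|+3g^2|U|+4g^2\epsilon\big)+\varphi''\big(8g^2\epsilon^2+2g^2U^2\big).$$

By (A.4), $\epsilon\le2$ and Young's inequality, this is at most

$$(C_1-2\lambda)\,g^2\varphi'(U)^2+C_1(b^2+g^2\epsilon^2),$$

with $C_1$ universal and independent of $\lambda$. Choose $2\lambda=C_1+1$.

Let $\Phi=\mathbb 1_{\Omega_0}\sum_e\varphi(U^e)$, and let $\tau_k$ be the first time at which $\Phi\ge k$. Since $\varphi(x)\le2x^2$ for $|x|\le1/2$, we have $\Phi_{-a}\le8|D_{-a}|^2$. Up to $\tau_k$, the stochastic integrands are bounded, because $g\le\eta^{-1/2}$. Summing over $e$ and using (A.3), we get

$$\mathbb E[\Phi_{\tau_k\wedge\zeta'}]+\lambda^{-2}\,\mathbb E\int_{-a}^{\tau_k\wedge\zeta'}|u_t|^2dt\le8\,\mathbb E|D_{-a}|^2+C\mathcal I.\tag{A.5}$$

We may assume $\mathcal I<\infty$, since otherwise $\tilde Z=Q$ satisfies the theorem. Then (A.5) gives $\mathbb P(\tau_k\le\zeta')=O(1/k)$. So, almost surely on $\Omega_0$, all the $|U^e|$ stay below 1 on $[-a,\zeta']$.

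Let $k\to\infty$ in (A.5). With (A.1) and (A.2), this proves the entropy bound for $t_0$ large.

*Step 4: the signs agree.* On $\Omega_0\cap\{\zeta\ge T\}$, at every $t\in\mathcal T$, we have $4(D^e_t)^2<(Q^e_t)^2+\eta$. Hence $\tilde Z^e_t$ and $Q^e_t$ have the same sign, unless $3(Q^e_t)^2<\eta$. There are finitely many pairs $(e,t)$, so the probability of this exception tends to zero with $\eta$.

Finally, $\mathbb P(\Omega_0^c)\le16\,\mathbb E|D_{-a}|^2/a$. By (A.2), the second bound of the theorem holds for $t_0$ large and $\eta$ small. $\square$

## B Adjacent edges near their thresholds

This appendix proves Lemma 2.1. Write $(x,y,z)=(X^i,X^j,X^k)$, $e=ij$, $f=ik$, $K=K^{ef}$ and $R=R^{ef}$.

### B.1 Drift and correlations

The processes $x_\pm=(x\pm y)/\sqrt2$ are independent copies of $X^i$, and they never vanish. We have $Q^e=|x_+|-|x_-|$, and $|x_\pm|$ has unit volatility and drift $\frac{d-1}{2|x_\pm|}-\frac{|x_\pm|}2$. Thus (2.1) holds with

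$$v^e=\frac{\nabla Q^e}{\sqrt2},\qquad b^e=\frac{Q^e}2\Big(1-\frac{d-1}{|x_+||x_-|}\Big),$$

where the gradient is taken in $\mathbb R^{Nd}$. Gradients of disjoint edges are orthogonal.

The variable $Q^e$ is a centered $\sqrt2$-Lipschitz function of a standard Gaussian vector, so $\|Q^e\|_4\lesssim1$. By (F1), $\mathbb E(b^e)^2\lesssim1/d$.

Next, $K=\frac12\langle\nabla_xQ^e,\nabla_xQ^f\rangle$. Let a hat denote normalization to unit length. The vector $\nabla_xQ^e=(\hat x_+-\hat x_-)/\sqrt2$ lies in the span of $x$ and $y$, has norm at most $\sqrt2$, and satisfies

$$\langle x,\nabla_xQ^e\rangle=\tfrac12Q^e\big(1-\langle\hat x_+,\hat x_-\rangle\big).$$

Its component along $\hat x$ is therefore at most $|Q^e|/|x|$ in absolute value. Let $y',z'$ be the normalized projections of $y,z$ onto $x^\perp$. We obtain

$$|K|\le\frac{|Q^e|}{|x|}+|\langle y',z'\rangle|.\tag{B.1}$$

Given $x$, $\langle x,y\rangle$, $\langle x,z\rangle$, $|y|$ and $|z|$, the vectors $y',z'$ are independent and uniform on the unit sphere of $x^\perp$. So $\langle y',z'\rangle$ is independent of $R$ and has second moment $1/(d-1)$. With (F1), this gives $\mathbb E K^2\lesssim1/d$ and

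$$\mathbb E\frac{K^2}{R^2+s}\le\mathbb E\frac2{|x|^2}+\frac2{d-1}\,\mathbb E\frac1{R^2+s}.\tag{B.2}$$

### B.2 Small ball estimate

Since $Q^e=2\langle x,y\rangle/(|x_+|+|x_-|)$, we have

$$\frac{\sqrt2\,|\langle x,y\rangle|}{\sqrt{|x|^2+|y|^2}}\le|Q^e|\le2|\langle\hat x,y\rangle|.\tag{B.3}$$

Thus $R\le r$ implies $|\langle\hat x,\hat y\rangle|\le r(|x|^{-1}+|y|^{-1})$, and likewise with $z$ in place of $y$. The two cosines are independent of each other and of the three norms. By (F1) and (F2),

$$\mathbb P(R\le r)\lesssim r^2.\tag{B.4}$$

It follows that

$$\mathbb E\frac1{R^2+s}=\int_0^\infty\frac{\mathbb P(R^2\le t)}{(t+s)^2}\,dt\lesssim\log(2+1/s).$$

Together with (B.2), this completes the proof of (2.3).

### B.3 Hitting probability

We have $d|x|^2=(d-|x|^2)\,dt+2\langle x,dW^i\rangle$. Doob's inequality then gives $\mathbb E\sup_{[0,1]}(|x|^2-d)^2\lesssim d$. So, outside an event of probability $CN/d$, all the $N$ squared norms stay in $[d/2,2d]$ during $[0,1]$.

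Put $\varepsilon=e^{-M}$. Let $\tau$ be the first time $t\ge0$ at which $R\le\varepsilon$ and $|x|^2,|y|^2,|z|^2\in[d/2,2d]$. By a union bound, (2.4) will follow from $\mathbb P(\tau\le1)\lesssim1/M$.

Start the three processes from such a configuration $(x,y,z)$, and fix $u\in[\varepsilon^2,1]$. By (B.3), $|\langle x,y\rangle|$ and $|\langle x,z\rangle|$ are at most $\sqrt{2ud}$. We can write $X^i_u=e^{-u/2}x+\sqrt{1-e^{-u}}\,G$, with $G$ standard Gaussian. By Chebyshev's inequality, with probability at least $1/2$,

$$|X^i_u|^2\ge d/4\qquad\text{and}\qquad|\langle X^i_u,y\rangle|+|\langle X^i_u,z\rangle|\le C\sqrt{ud}.$$

Condition on such a value of $X^i_u$. The variables $\langle\xi^i_u,X^j_u\rangle$ and $\langle\xi^i_u,X^k_u\rangle$ are then independent Gaussians, with means $O(\sqrt u)$ and variance $1-e^{-u}\in[u/2,u]$. Each lies in $[-\varepsilon/4,\varepsilon/4]$ with probability at least $c\varepsilon/\sqrt u$. By (B.3), $R_u\le\varepsilon$ has probability at least $c\varepsilon^2/u$.

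Return to the stationary process. The strong Markov property and (B.4) give

$$C\varepsilon^2\ge\mathbb E\int_0^2\mathbb 1_{R_t\le\varepsilon}\,dt\ge\mathbb P(\tau\le1)\int_{\varepsilon^2}^1\frac{c\varepsilon^2}u\,du=2cM\varepsilon^2\,\mathbb P(\tau\le1).$$

This proves (2.4). $\square$

## C Increments of the conditional correlations

All times in this appendix lie in $[0,1]$. The direction $\xi=X/|X|$ of a vertex satisfies

$$d\xi_t=\frac{(\mathrm{Id}-\xi_t\xi_t^*)\,dW_t}{|X_t|}-\frac{d-1}{2|X_t|^2}\,\xi_t\,dt.\tag{C.1}$$

The Burkholder–Davis–Gundy (BDG) inequality holds with constants independent of the dimension. With (F1), it gives

$$\|\xi_t-\xi_s\|_p\lesssim\sqrt{|t-s|}.\tag{C.2}$$

We also need a chain rule for double increments. For a function $c_{st}$ of two times and a $C^2$ function $F$,

$$|(F\circ c)(I,I')|\le\sup|F'|\;|c(I,I')|+\sup|F''|\;\max_{t\in\partial I'}|c(I,t)|\;\max_{s\in\partial I}|c(s,I')|.\tag{C.3}$$

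The suprema are over the convex hull of the four values of $c$ involved. To prove (C.3), interpolate these values bilinearly on $[0,1]^2$ and integrate the mixed derivative of the composition with $F$.

### C.1 Two distinct vertices

**Lemma C.1.** *For $j\ne k$ and $I=[s,t]$ of length $h$,*

$$\|\Gamma^{jk}(I,I)\|_2\lesssim\frac h{\sqrt d},\qquad\mathbb E\big[\sigma^{jk}_0\,\Gamma^{jk}(I,I)\big]=\sqrt{\frac2{\pi d}}\,(e^{-s}-e^{-t})+O\Big(\frac hd\Big).$$

*Proof.* Write $c=c^{jk}$. We have

$$c(I,I)=\langle\xi^j(I),\xi^k(I)\rangle+(1-e^{-h/2})\big(\langle\xi^j_s,\xi^k_t\rangle+\langle\xi^j_t,\xi^k_s\rangle\big).$$

By (F3) and (C.2), $\|c(I,I)\|_p\lesssim h/\sqrt d$. In the same way, the values of $c$ have $L^p$ norm $O(d^{-1/2})$, and its single increments over $I$ have $L^p$ norm $O(\sqrt{h/d})$.

Apply (C.3) to $F(x)=\arcsin x-x$, for which $|F'(x)|\le x^2/(1-x^2)$ and $|F''(x)|=|x|(1-x^2)^{-3/2}$. Hölder's inequality and (F2) give

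$$\|\Gamma^{jk}(I,I)-c(I,I)\|_2\lesssim h\,d^{-3/2}.$$

This proves the first claim, and reduces the second to computing $\mathbb E[\sigma^{jk}_0c(I,I)]$.

Define $\rho_t=e^{t/2}\,\mathbb E\langle\xi_0,\xi_t\rangle$. Then $\rho_0=1$, and $|\rho'_t|\lesssim d^{-1/2}$ by (C.1) and (F1). Rotation invariance gives $\mathbb E[\xi_t\mid\xi_0]=e^{-t/2}\rho_t\,\xi_0$. Since $X^j$ and $X^k$ are independent, we get for all times $u,u'$

$$\mathbb E\big[\sigma^{jk}_0\langle\xi^j_u,\xi^k_{u'}\rangle\big]=e^{-(u+u')/2}\rho_u\rho_{u'}\,\mathbb E|\omega|,$$

with $\omega$ as in (F2). Therefore

$$\mathbb E[\sigma^{jk}_0c(I,I)]=\mathbb E|\omega|\,\big[(e^{-s}-e^{-t})\rho_s^2+e^{-t}(\rho_t-\rho_s)^2\big].$$

The bounds on $\rho$ and (F2) give the result. $\square$

### C.2 One vertex at two time scales

**Lemma C.2.** *We have $\sum_{I,I'\in\mathcal D}\|\Gamma^{ii}(I,I')\|_2^2\lesssim J+J^3/d$.*

*Proof.* Drop the index $i$. Let $I,I'$ have lengths $h,h'$.

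*Increments of $c$.* Let $s$ lie outside the interior of $I'$, at distance $r$ from $I'$. We claim that

$$\|\langle\xi_s,\xi(I')\rangle\|_p\lesssim h'+\sqrt{h'(r+h')/d}.\tag{C.4}$$

By reversibility, we may assume that $s$ precedes $I'$. In (C.1), the drift contributes $O(h')$. The martingale part has bracket at most $\int_{I'}|X_u|^{-2}|\xi_u-\xi_s|^2du$. So (C.4) follows from BDG, (F1) and (C.2).

If $I$ precedes $I'$, we also have

$$\|\langle\xi(I),\xi(I')\rangle\|_p\lesssim hh'+\sqrt{hh'/d}.\tag{C.5}$$

Indeed, the martingale part has bracket at most $|\xi(I)|^2\int_{I'}|X_u|^{-2}du$. By (C.4) applied to $\langle\xi(I),\xi_u\rangle$, the drift part has norm $\lesssim h'(h+\sqrt{h/d})$.

For $s\le t$ we have $c_{st}=\langle e^{s/2}\xi_s,e^{-t/2}\xi_t\rangle$. The increment of $e^{\pm t/2}\xi_t$ over $I$ has the form $O(1)\,\xi(I)+O(h)\,\xi_u$, with $u\in\partial I$ and deterministic coefficients. Hence the bounds (C.4) and (C.5) also hold for $c(s,I')$ and $c(I,I')$ respectively.

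Now fix $I\in\mathcal D_l$ and a level $l'\ge l$. We sum over $I'\in\mathcal D_{l'}$, using the deterministic bound

$$1-c_{st}^2\ge1-e^{-|t-s|}\ge|t-s|/2.\tag{C.6}$$

*Intervals $I'$ at distance $r\ge h$ from $I$.* Apply (C.3) with $F=\arcsin$. By (C.6), $|F'|\lesssim r^{-1/2}$ and $|F''|\lesssim r^{-3/2}$ on the relevant range. Thus

$$\|\Gamma(I,I')\|_2^2\lesssim\frac{h^2h'^2+hh'/d}r+\frac{(h^2+hr/d)(h'^2+h'r/d)}{r^3}\lesssim\frac{hh'^2}{r^2}+\frac{hh'}{rd}.$$

The distances $r$ belong to $(h+h'\mathbb N)\cap[0,1]$, and each occurs at most twice. These intervals contribute $O(h'+hJ/d)$.

*The other intervals $I'$.* There are at most $3h/h'$ of them. Write $\Gamma(I,I')$ as a difference of two terms $\Gamma(s,I')$, with $s\in\partial I$. Such a point $s$ is never interior to $I'$, and its distance $r$ to $I'$ is a multiple of $h'$. We have

$$\|\Gamma(s,I')\|_2^2\lesssim\frac{h'^2}{r+h'}+\frac{h'}d.$$

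For $r\ge h'$, this follows from (C.4) and (C.6). For $r=0$, we have $|\Gamma(s,I')|=\arccos c_{st}$, where $t$ is the other endpoint of $I'$. The bound then follows from $(\arccos x)^2\lesssim1-x$ and $\mathbb E[1-c_{st}]\lesssim h'$.

For each $s$, every distance occurs at most twice. So these intervals contribute $O\big(h'(1+l'-l)+h/d\big)$.

*Conclusion.* There are at most $1/h$ intervals in $\mathcal D_l$, so

$$\sum_{I\in\mathcal D_l}\sum_{I'\in\mathcal D_{l'}}\|\Gamma(I,I')\|_2^2\lesssim(1+l'-l)\,2^{l-l'}+\frac Jd.$$

Sum over $1\le l\le l'\le J$ and use the symmetry of $\Gamma$. $\square$

### C.3 Covariation with the sign of an edge

**Lemma C.3.** *For $i\ne j$ and every level $l$,*

$$\Big\|\sum_{I\in\mathcal D_l}\sigma^{ij}(I)\,\Gamma^{ji}(0,I)\Big\|_2\lesssim d^{-1/2}.$$

*Proof.* Put $c_t=e^{-t/2}\langle\xi^j_0,\xi^i_t\rangle$ and $A_t=\arcsin c_t$. The sum equals

$$\sum_{[s,t]\in\mathcal D_l}\sigma^{ij}_t(A_t-A_s)-\sum_{[s,t]\in\mathcal D_l}\sigma^{ij}_s(A_t-A_s).\tag{C.7}$$

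Work in the filtration of $X^i$, enlarged by the whole independent path $X^j$. By (C.1), $A$ is an Itô process. Its drift and its volatility are bounded in absolute value by

$$C\,\frac{|c_t|\,(1+d/|X^i_t|^2)}{(1-c_t^2)^{3/2}}\qquad\text{and}\qquad\frac1{|X^i_t|\sqrt{1-c_t^2}}$$

respectively. By (F1)–(F3), both have $L^2$ norm $O(d^{-1/2})$. The second sum in (C.7) is the integral against $dA$ of a predictable process bounded by 1. Its $L^2$ norm is therefore $O(d^{-1/2})$.

Up to sign, the first sum is an integral of the same kind for the reversed process $(X^i_{\theta-t})_{0\le t\le\theta}$. This process has the law of $X^i$ and is independent of $X^j$. The factor $e^{-t/2}$ becomes $e^{-(\theta-t)/2}$, which leaves the bounds on the drift and the volatility unchanged. $\square$
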